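# The Optimal Flux of the Finite-Difference Wasserstein-1 Scheme: Strong Convergence in the Plane and Exponential Instability in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal flux of the forward-difference discretization of the Wasserstein-1 distance on the unit cube. In the plane, for the Euclidean cost and Lipschitz data, we prove that the discrete optimal fluxes converge strongly in $L^1$. In every dimension $d\ge3$, and for every $\ell^p$ cost with $1<p<\infty$, the scheme is exponentially unstable. There are uniformly smooth data, depending on the step size $h$, that differ by $e^{-c/h}$ and whose unique optimal fluxes differ by order one. There is also a fixed pair of smooth positive densities whose optimal fluxes are unbounded in $L^s$ for every $s>1$. In these dimensions, the four assumptions behind the multilevel algorithms of Liu, Yin, Li and Chow therefore fail, and these algorithms can need exponentially many iterations to approximate the discrete optimal flux.

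## 1. Introduction

The Wasserstein-1 distance is used to compare densities in imaging and machine learning. Beckmann's formulation expresses it as the least cost of a flux with prescribed divergence. On a grid, this is a convex problem with few unknowns per node. Its solution provides the distance and also the optimal flux, which describes how the mass moves.

Several fast solvers use this formulation. Li et al. [16] discretized it by forward differences and applied the Chambolle–Pock iteration [4]. Jacobs et al. [14] added a preconditioner and obtained grid-independent rates for the objective value. Liu, Yin, Li and Chow [17] accelerated both methods by solving on successively finer grids. Their complexity analysis assumes that the discrete solutions are bounded in $L^2$, and that solutions on consecutive grids are close in $L^2$. They support these assumptions by experiments in the plane.

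To our knowledge, the existing convergence theorems for fluxes concern weak topologies or modified problems. Piazzon, Facca and Putti [19] prove weak\* convergence of finite element transport densities. Gladbach, Maas and Portinale [11] prove variational convergence of minimum-cost flow problems on graphs. Regularized problems are studied in [2, 18]. Weak convergence does not exclude oscillation or concentration, and oscillations have been observed numerically for some finite element pairs [9].

**Motivations and our contributions.** We ask whether the optimal flux of the unregularized scheme in [16, 17] converges strongly. The answer depends on the dimension.

- For $d=2$, the Euclidean cost and Lipschitz data, it converges in $L^1$ (Theorem 3.1). We assume no regularity of the solution and no nondegeneracy.
- For $d\ge3$ and $1<p<\infty$, it is exponentially unstable among uniformly smooth data (Theorem 3.2). For fixed smooth data, it can be unbounded in every $L^s$ with $s>1$ (Theorem 3.3).

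The reason is combinatorial. The flux vector at a node exchanges mass among $d+1$ nodes. With three nodes there is a single source or a single sink, which gives a discrete chain-rule inequality. With four nodes there can be two of each. The discrete continuity equation then admits localized wave packets with exponentially small divergence.

Our proofs use several known ideas. In the plane, we test with translations as in the five gradients inequality [7], renormalize as in DiPerna and Lions [8], and remove a Young measure in the spirit of Zhang and Zheng [22]. The wave packets are of the type found by Hörmander [13] for differential operators and by Trefethen and Chapman [21] for twisted Toeplitz matrices. Running an unstable difference scheme on analytic data goes back to Dahlquist [5]. Here the packets must also be realized inside exact minimizers of a nonsmooth problem.

Section 2 describes the problem and Section 3 states the results. Sections 4 and 5 treat $d=2$ and $d\ge3$. Section 6 gives the consequences for algorithms. Two technical proofs are in the appendices.

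## 2. Problem description

### 2.1. Problem settings

Let $\Omega=[0,1]^d$, $1<p<\infty$ and $1/p+1/q=1$. For a bounded difference of densities $\rho=\rho^0-\rho^1$ with zero integral,

$$W_1=\min\Big\{\int_\Omega\|m\|_p:\ \operatorname{div}m=\rho\Big\}=\max\Big\{-\int_\Omega\rho\phi:\ \|\nabla\phi\|_q\le1\Big\},\tag{2.1}$$

with the zero-flux boundary condition. For $p=2$, the minimizer $m^*$ is unique among vector measures and is a bounded function [1, 6, 10, 20].

For $d=p=2$ we use the following standard facts; see [3, 10] and [15, Theorems 1.4 and 1.5]. Let $\phi$ be any maximizer. A *ray* is a maximal open segment along which $\phi$ increases with unit slope.

- **(R1)** The rays are disjoint. On their union $\mathcal T$, the ray direction is $n=\nabla\phi$. We have $m^*=\sigma n$ with $\sigma\ge0$, and $\rho=\sigma=0$ a.e. outside $\mathcal T$.
- **(R2)** Lebesgue measure on $\mathcal T$ disintegrates into measures $J(t)\,dt$ on the rays, where $t=\phi$ and $J$ is positive and affine.
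- **(R3)** On almost every ray, $M=\sigma J$ satisfies $M'=\rho J$ and vanishes at both ends.

Put $\kappa=J'/J$, so that $\kappa'=-\kappa^2$. Let $\ell(x)$ be the length of the ray through $x$. Integrating (R3) from the end where $J$ is smaller gives $\sigma\le\|\rho\|_\infty\ell$. If $\rho$ is Lipschitz, then also $|\rho|\le C\ell$ a.e., because $\rho$ has a zero on almost every ray.

### 2.2. Discretization

Let $h\in\{1/2,1/4,\dots\}$ and $\Omega^h=\Omega\cap h\mathbb Z^d$. Write $D_j$ and $D_j^-$ for the forward and backward difference quotients in the coordinate direction $e_j$. On $\Omega^h$ we set $D_j\phi(x)=0$ if $x_j=1$.

A *flux* is a map $m:\Omega^h\to\mathbb R^d$ with $m_j(x)=0$ if $x_j=1$. A *datum* is a function $\rho_h$ on $\Omega^h$ with zero sum. Both are extended by zero, and $\operatorname{div}_hm=\sum_jD_j^-m_j$. We identify a grid function with the function that is constant on each cell $x+[0,h)^d$. This defines the $L^s$ norms and the inner product $\langle\cdot,\cdot\rangle$.

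The scheme of [16, 17] is

$$W_h(\rho_h)=\min\Big\{h^d\sum_x\|m(x)\|_p:\ \operatorname{div}_hm=\rho_h\Big\}=\max\big\{-\langle\rho_h,\phi\rangle:\ \|D\phi\|_q\le1\big\}.\tag{2.2}$$

A feasible pair $(m,\phi)$ is optimal if and only if

$$m\cdot D\phi=\|m\|_p\quad\text{at every node}.\tag{2.3}$$

Constants $c,C>0$ do not depend on $h$.

## 3. Description of the results

**Theorem 3.1.** *Let $d=p=2$. Let the data $\rho_h$ satisfy $|D\rho_h|\le C$ on $\Omega^h$ and converge uniformly on $\Omega$ to $\rho$. Let $m_h$ be fluxes with*

$$\|\operatorname{div}_hm_h-\rho_h\|_{L^1}\le\delta_h,\qquad\|m_h\|_{L^1}\le W_h(\rho_h)+\delta_h,\qquad\delta_h=o(h^4).\tag{3.1}$$

*Then $m_h\to m^*$ in $L^1$.*

In particular, the theorem covers every choice of optimal fluxes for the samples of a Lipschitz $\rho$, after their mean is subtracted.

**Theorem 3.2.** *Let $d\ge3$ and $1<p<\infty$. There are $c>0$ and a bounded subset $\mathcal B$ of $C^\infty(\Omega)$ with the following property. For each small $h$, there are at least $\exp(ch^{-d/2})$ data $\rho_h^i$, all samples of functions in $\mathcal B$, whose optimal fluxes $m_h^i$ are unique and satisfy*

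$$\|\rho_h^i-\rho_h^j\|_{L^\infty}\le e^{-c/h},\qquad\|m_h^i-m_h^j\|_{L^1}\ge c\qquad(i\ne j).$$

Along a subsequence, these data have a common smooth limit. Thus Theorem 3.1 is false for $d\ge3$.

The next result concerns fixed data. Let $\mathbf 1=(1,\dots,1)$, and let $X$ be the Fréchet space of $\rho\in C^\infty(\mathbb R^d)$ supported in $\Omega$ with $\rho(\mathbf 1-x)=-\rho(x)$. The symmetry makes the samples of $\rho$ sum to zero on every grid.

**Theorem 3.3.** *Let $d\ge3$ and $1<p<\infty$. For all $\rho$ in a dense $G_\delta$ subset of $X$, and all $s>1$,*

$$\limsup_{h\to0}\ \min\big\{\|m\|_{L^s}:\ m\text{ is optimal for }\rho|_{\Omega^h}\big\}=\infty.$$

After scaling $\rho$, the functions $1\pm\rho/2$ are smooth positive probability densities. They violate Assumptions 1 and 3 of [17], which assert uniform $L^2$ bounds. They also violate Assumptions 2 and 4. Indeed, either of these provides optimal fluxes on consecutive levels with summable $L^2$ interpolation errors. The interpolation of [17] is nonexpansive, so these fluxes would be bounded in $L^2$.

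## 4. Analysis in the plane

Throughout this section, the hypotheses of Theorem 3.1 hold.

### 4.1. Second differences of the potential

Take an optimal potential with $0\le\phi_h\le2$. Extend it to $h\mathbb Z^2$ by composing with the nearest-point projection onto $\Omega$. Put $P=D\phi_h$ and $\sigma_h=|m_h|$. Then $|P|\le1$, $\|\sigma_h\|_{L^1}\le C$ and $\|\sigma_h-m_h\cdot P\|_{L^1}\le3\delta_h$. Since

$$|m_h-\sigma_hP|^2\le2\sigma_h(\sigma_h-m_h\cdot P),\qquad\sigma_h(1-|P|^2)\le2(\sigma_h-m_h\cdot P),$$

we obtain

$$\|m_h-\sigma_hP\|_{L^1}=o(h^2),\quad\|\operatorname{div}_h(\sigma_hP)-\rho_h\|_{L^1}=o(h),\quad\langle\sigma_h,1-|P|^2\rangle=o(h^4).\tag{4.1}$$

Set $e_0=0$. For $Q\in\mathbb R^2$, let $c_1(Q),c_2(Q)$ be its components and let $c_0=-c_1-c_2$. Then

$$hQ\cdot Du(x)=\sum_{k=0}^2c_k(Q)u(x+he_k),\qquad h\operatorname{div}_hF(v)=-\sum_{k=0}^2c_k\big(F(v-he_k)\big).\tag{4.2}$$

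Let $\Pi=-c_0c_1c_2$. If $\Pi>0$, exactly one $c_k$ is negative. If $\Pi<0$, exactly one is positive. On the unit circle, $\Pi$ has six simple zeros, and we call this set $\mathcal D$. Define

$$\omega(x)^2=\sum_{i,k=0}^2\Big(|P(x-he_i+he_k)-P(x)|^2+1-|P(x-he_i+he_k)|^2\Big),\qquad\vartheta=\omega+\operatorname{dist}(P,\mathcal D).$$

We will often use the identity

$$2P\cdot(P-Q)=|P-Q|^2+(1-|Q|^2)-(1-|P|^2).\tag{4.3}$$

**Lemma 4.1.** *Fix a node $x$ and $i\in\{0,1,2\}$. Write $P=P(x)$, $\omega=\omega(x)$ and $Q^k=P(x-he_i+he_k)$. Then $|\sum_kc_k(P)Q^k|\le C\omega^2$. Moreover, if $P^*\in\mathcal D$, $c_k(P^*)=0$ and $\{j,k,l\}=\{0,1,2\}$, then*

$$|Q^j-Q^l|\le C\omega\,(\omega+|P-P^*|).$$

*Proof.* Differences commute, so the $a$-th component of $\sum_kc_k(P)Q^k$ is $P\cdot(Q^a-Q^0)$. This is $O(\omega^2)$ by (4.3). The second claim follows from

$$c_j(P^*)(Q^j-Q^l)=\sum_ac_a(P)Q^a+\sum_ac_a(P^*-P)(Q^a-P).\qquad\square$$

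**Lemma 4.2.** *We have $\langle\sigma_h,\omega^2\rangle\le Ch^2$. Moreover, $E_h(\eta)=h^{-2}\langle\sigma_h,\omega^21_{\vartheta\le\eta}\rangle$ satisfies*

$$\lim_{\eta\to0}\limsup_{h\to0}E_h(\eta)=0.$$

*Proof.* For $Z:\mathbb R^2\to\mathbb R^2$, put

$$u_Z(x)=\sum_{i,j=0}^2(e_i-e_j)\cdot Z(P(x-he_i)),\qquad G_Z=hP\cdot Du_Z.$$

We have $\sum_{i,j}(e_i-e_j)=0$ and $\|\rho_h(\cdot+he_i)-\rho_h\|_{L^1}\le Ch$. Hence $|\langle\rho_h,u_Z\rangle|\le Ch\sup|Z(P)|$, and (4.1) gives

$$|\langle\sigma_h,G_Z\rangle|\le Ch^2\sup|Z(P)|.\tag{4.4}$$

For $Z=\mathrm{id}$, we have $hu_Z(x)=\sum_{i,j}(\phi_h(x)-\phi_h(x-he_i+he_j))$. By (4.3), $2G_{\mathrm{id}}=\omega^2-9(1-|P|^2)$. This proves the first claim.

For small $\eta$, choose $Z$ equal to $Q-P^*$ within distance $\eta$ of each $P^*\in\mathcal D$, and zero outside the $2\eta$-neighborhood of $\mathcal D$. We can arrange $|Z|\le2\eta$, $|\nabla Z|\le C$ and $|\nabla^2Z|\le C/\eta$. Then $G_Z=G_{\mathrm{id}}$ where $\vartheta\le\eta$, and $|G_Z|\le C\eta$ everywhere. If $G_Z(x)\ne0$, then $|P-P^*|\le2\eta+\omega$ for some $P^*\in\mathcal D$.

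We claim that also $|G_Z|\le C\omega^2$. The remainder $N(Q)=Z(Q)-Z(P)-\nabla Z(P)(Q-P)$ has Lipschitz constant $C\min(1,\omega/\eta)$ on $B(P,\omega)$. In the notation of Lemma 4.1,

$$\sum_ac_a(P)Z(Q^a)=\nabla Z(P)\sum_ac_a(P)Q^a+c_j(P^*)\big(N(Q^j)-N(Q^l)\big)+\sum_ac_a(P-P^*)N(Q^a).$$

This is bounded by $C\omega^2+C\min(1,\omega/\eta)\,\omega(\omega+\eta)\le C\omega^2$, which proves the claim.

Finally, if $\vartheta>\eta^{1/3}$ and $G_Z\ne0$, then $\omega\ge c\eta^{1/3}$, so $|G_Z|\le C\eta^{1/3}\omega^2$. Thus (4.4) yields

$$E_h(\eta)\le C\big(E_h(\eta^{1/3})-E_h(\eta)\big)+C\eta^{1/3}+o(1).$$

So $E=\limsup_hE_h$ is bounded, monotone, and satisfies $E(\eta)\le\theta E(\eta^{1/3})+C\eta^{1/3}$ with a fixed $\theta<1$. Let $\eta\to0$. $\square$

Put $K_l=D_l^-P_l$ and $K=K_1+K_2=\operatorname{div}_hP$. Then $|K_l(x+he_j)|\le2\omega(x)/h$ for $j=0,1,2$, and

$$h^2P\cdot DK_l=P\cdot\big(P(\cdot+he_l)+P(\cdot-he_l)-2P\big)=O(\omega^2).\tag{4.5}$$

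**Lemma 4.3.** *The function $R(x)=\max_{j,l}|K_l(x+he_j)-K_l(x)|$ satisfies $\langle\sigma_h,R\rangle\to0$.*

*Proof.* Fix $l$. Let $\beta(t)=\sqrt{1+t^2}$ and $u=\Pi(P)\beta(K_l)$. At a node $v$ with $|P(v)-P(v-he_l)|\le h^{1/3}$, we have $h|u|\le Ch^{1/3}$. At any other node, $h|u|\le C$ and $\omega(v-he_k)\ge h^{1/3}/2$ for all $k$. There,

$$|\operatorname{div}_h(\sigma_hP)(v)|\le Ch^{-5/3}\sum_k(\sigma_h\omega^2)(v-he_k).$$

By (4.1) and Lemma 4.2, $\langle\sigma_h,hP\cdot Du\rangle=-\langle\operatorname{div}_h(\sigma_hP),hu\rangle=O(h^{1/3})$.

Let $t_j=K_l(x+he_j)$. Change the $t_j$ with the largest $|c_j(P)|$ so that $\sum_jc_j(P)t_j=0$. By (4.2) and (4.5),

$$hP\cdot Du=\Gamma+O(\omega+\omega^2/h),\qquad\Gamma=\Pi(P)\sum_jc_j(P)\beta(t_j).$$

Therefore $\langle\sigma_h,\Gamma\rangle\to0$. The changed $t_j$ is a weighted mean of the other two, so Jensen's inequality gives $\Gamma\ge0$ for either sign of $\Pi$.

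Fix $\Lambda,\eta>0$. For small $h$, strict convexity gives $\Gamma\ge c(\Lambda,\eta)>0$ on the set where

$$\omega\le\Lambda h,\qquad\operatorname{dist}(P,\mathcal D)\ge\eta,\qquad\max_j|K_l(x+he_j)-K_l(x)|\ge\eta.$$

The $\sigma_h$-mass of this set therefore tends to zero. Since $R\le4\omega/h$,

$$\langle\sigma_h,R\rangle\le C/\Lambda+CE_h(2\eta)^{1/2}+C\eta+o(1).$$

Lemma 4.2 completes the proof. $\square$

### 4.2. A discrete chain-rule inequality

**Lemma 4.4.** *There are functions $\chi=\chi_h:\mathbb R^2\to[0,1]$, with $\chi(Q)+\chi(-Q)=1$, such that the following holds. Let $s$ be smooth and positive on $\mathbb R^2$, and let $\tau=\sigma_h-s$. Then, for both signs,*

$$\pm\operatorname{div}_h\big(\chi(\pm P)\tau^+P\big)(v)\le|\operatorname{div}_h(\tau P)(v)|\,1_{\{\max_k\tau(v-he_k)>0\}}+r_h(v),\qquad\|r_h\|_{L^1}\to0.$$

*Proof.* Let $\eta=h^{1/4}$. Choose $\gamma=\gamma_h\to0$ so slowly that $E_h(\sqrt\eta)/\gamma\to0$, and put $\eta_0=\gamma h$. Let $\chi$ be $(1+\Pi/\eta_0)/2$ truncated to $[0,1]$. Define

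$$\mathcal E=\eta_0+1_{\omega\ge\eta}+(\omega+\omega^2/\eta_0)1_{\vartheta\le\sqrt\eta}.$$

Lemma 4.2 gives $h^{-1}\langle\sigma_h,\mathcal E\rangle\to0$. We prove the inequality with $r_h(v)=Ch^{-1}\sum_k(\sigma_h\mathcal E)(v-he_k)$. Replacing $P$ by $-P$ exchanges the signs, so we treat the plus sign.

In this proof, a subscript $k$ on $P,\tau,\sigma,\omega,\mathcal E$ denotes the value at $x_k=v-he_k$, with $\sigma=\sigma_h$. Put $\chi_k=\chi(P_k)$, $a_k=c_k(P_k)$ and $\hat\omega=\min_k\omega_k$. By (4.2), we must compare

$$A=-\sum_k\chi_k\tau_k^+a_k\qquad\text{with}\qquad B=-\sum_k\tau_ka_k.$$

If $\hat\omega\ge\eta$, then $|A|\le C\sum_k\sigma_k\mathcal E_k$. Otherwise, we use $|P_k-P_0|\le2\hat\omega$ and $1-|P_0|^2\le\hat\omega^2$. Fix a large constant $C_0$.

*Case 1: $\operatorname{dist}(P_0,\mathcal D)\ge C_0(\eta_0+\hat\omega)$.* Then $|\Pi|\ge\eta_0$ on the convex hull of the $P_k$, so the $\chi_k$ are all $0$ or all $1$. In the first case $A=0$. In the second, exactly one $a_j$ is negative, and $A\le1_{\tau_j>0}B$.

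*Case 2: $|P_0-P^*|<C_0(\eta_0+\hat\omega)$ for some $P^*\in\mathcal D$.* Name the indices so that $c_k(P^*)=0$ and $a_j<0<a_l$. Then

$$|a_k|\le C(\eta_0+\hat\omega)\le C\min_i\mathcal E_i.$$

If $\tau_j\le0$, then $A\le\sigma_k|a_k|$. If $\tau_j>0$, substitute $\tau_j|a_j|=B+\tau_la_l+\tau_ka_k$ to get

$$A\le|B|+C|\chi_j-\chi_l|\sigma_l+2|\tau_k||a_k|.$$

Here $|\tau_k|\le\sigma_k+2\sigma_j$, because $s(x_k)\le2s(x_j)<2\sigma_j$ for small $h$. Lemma 4.1, applied at $x_l$ with $i=j$, gives $|P_j-P_l|\le C\omega_l(\omega_l+\eta_0)$. Hence $|\chi_j-\chi_l|\le C\mathcal E_l$. $\square$

### 4.3. Passage to the limit

The next lemma restricts a divergence inequality to individual rays. It is proved in Appendix A.

**Lemma 4.5.** *Let $U,g\in L^1(\Omega)$, with $U=0$ outside $\mathcal T$ and $U/\sqrt\ell\in L^1(\mathcal T)$. If $\operatorname{div}(Un)\le g$ in the open square, then $(UJ)'\le gJ$ on almost every ray. Both inequalities are in the sense of distributions.*

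*Proof of Theorem 3.1.* Since $m^*$ is unique, we may pass to subsequences freely.

**Step 1: Weak limits.** We may assume that $\phi_h\to\phi$ uniformly, $P\rightharpoonup\nabla\phi$ weakly\*, and $m_h\rightharpoonup m$ as measures. Then $|\nabla\phi|\le1$, $\operatorname{div}m=\rho$, and

$$\lim\|\sigma_h\|_{L^1}=-\int\rho\phi\le W_1\le|m|(\Omega)\le\lim\|\sigma_h\|_{L^1}.$$

So $\phi$ is optimal, $m=m^*=\sigma n$, and $\sigma_h\rightharpoonup\sigma$. Since $|P|\le1=|n|$, we also have $P\to n$ in $L^2(\mathcal T)$.

By Lemma 4.2, $\langle\sigma_h,K^2\rangle\le C$. Hence the images of $\sigma_h\,dx$ under $x\mapsto(x,P,K)$ converge to a measure

$$\sigma(x)\,dx\otimes\delta_{n(x)}\otimes\nu_x(dk).$$

The middle factor is a Dirac mass because it lives on the unit disc and has a unit barycenter. Continuous test functions of linear growth in $k$ are allowed. A bar will denote an average with respect to $\nu_x$.

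**Step 2: We show that $\nu_x=\delta_{\kappa(x)}$ a.e. on $\{\sigma>0\}$.** Let $\zeta\ge0$ be smooth and compactly supported in the open square. Since $|K|\le4/h$, testing (4.1) with $\zeta K$ gives

$$\langle D(\rho_h\zeta),P\rangle=\langle\sigma_h\zeta,P\cdot DK\rangle+\sum_j\langle\sigma_hP_jK(\cdot+he_j),D_j\zeta\rangle+o(1).\tag{4.6}$$

The left side tends to $\int\zeta g+\int\rho\,n\cdot\nabla\zeta$. Here $g$ is the weak\* limit of $D\rho_h\cdot P$, and $g=n\cdot\nabla\rho$ on $\mathcal T$. By Lemma 4.3, the last sum tends to $\int\sigma\bar k\,n\cdot\nabla\zeta$.

For the remaining term, let $H^2=\frac12\sum_l(|D_lP|^2+|D_l^-P|^2)$. By (4.3) and (4.5),

$$P\cdot DK\le-H^2+2h^{-2}(1-|P|^2).$$

The scalar products of $D_lP$ and $D_l^-P$ with $P$ are $O(\omega^2/h)$. Expand these vectors by the identity $|P|^2Q=(Q\cdot P)P+(Q\cdot P^\perp)P^\perp$. The Cauchy–Schwarz inequality gives

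$$\Big|\sum_lD_l^-P_l\Big|\le\Big(\sum_l|D_l^-P|^2\Big)^{1/2}+C\omega^2/h,$$

and the same with $D_l$ in place of $D_l^-$. Thus $|K|\le H+2R+C\omega^2/h$. The last two terms tend to zero in $L^1(\sigma_h)$. Truncating $K$, we get $\liminf\langle\sigma_h\zeta,H^2\rangle\ge\int\zeta\sigma\overline{k^2}$. Therefore (4.6) implies

$$\operatorname{div}\big((\sigma\bar k-\rho)n\big)\le-g-\sigma\overline{k^2}.$$

Lemma 4.5 applies, because $\sigma+|\rho|\le C\ell$ and $\sigma\overline{k^2}\in L^1$. On almost every ray it gives

$$(M\bar k)'\le\rho J'-M\overline{k^2}=M'\kappa-M\overline{k^2}.$$

Using $\kappa'=-\kappa^2$, we find that $V=J^2M(\bar k-\kappa)$ satisfies

$$V'\le-J^2M\,\overline{(k-\kappa)^2}.\tag{4.7}$$

Let $I$ be a component of $\{M>0\}$. On almost every ray $\int M\overline{k^2}\,dt<\infty$, and $J\kappa$ is constant. Hence $\int_IV^2/M\,dt<\infty$. But $M$ is Lipschitz and vanishes at both ends of $I$, so $1/M$ is not integrable at either end. The monotone function $V$ must therefore vanish on $I$. Now (4.7) proves the claim.

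**Step 3: Strong convergence.** Let $s$ be smooth and positive, and let $B^\pm$ be weak limits of $\chi(\pm P)(\sigma_h-s)^+$. Then $0\le B^\pm\le\sigma$. By Step 1, the products of these functions with $P$ converge weakly to $B^\pm n$. We have

$$\operatorname{div}_h(sP)(v)=s(v)K(v)+\sum_jP_j(v-he_j)D_j^-s(v).$$

In Lemma 4.4, first replace $\operatorname{div}_h(\sigma_hP)$ by $\rho_h$, using (4.1). Then bound the indicator by $\sum_k(\sigma_h/s)(v-he_k)$. Lemmas 4.2 and 4.3 and Step 2 give

$$\pm\operatorname{div}(B^\pm n)\le g_s:=3\frac\sigma s\,|\rho-s\kappa-n\cdot\nabla s|.$$

By Lemma 4.5, $\pm(B^\pm J)'\le g_sJ$ on almost every ray. A diagonal argument makes this hold simultaneously for a countable family of $s$ that is dense among positive functions in $C^1(\Omega)$.

Let $\Theta$ be a weak limit of $(\sigma_h-\sigma)^+$. Then $\Theta\le B^++B^-+|s-\sigma|$. Take a compact interval $[t_0,t_1]$ in a ray. Integrate the inequality for $B^+$ forward and the one for $B^-$ backward. Since $B^\pm J\le M$,

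$$\Theta J\le M(t_0)+M(t_1)+\int_{t_0}^{t_1}g_sJ\,dt+|s-\sigma|J\quad\text{a.e. on }[t_0,t_1].$$

Let $s$ approach $(M+\varepsilon)/J$ in $C^1[t_0,t_1]$. This function solves $s'+s\kappa=\rho$, so the integral tends to zero. Now let $\varepsilon\to0$ and let $t_0,t_1$ tend to the ends of the ray. We obtain $\Theta=0$.

The masses converge, so $\sigma_h\to\sigma$ in $L^1$. With (4.1) and $P\to n$ in $L^2(\mathcal T)$, this gives $m_h\to m^*$ in $L^1$. $\square$

## 5. Analysis in dimensions three and higher

Fix $d\ge3$ and $1<p<\infty$. We work on $h\mathbb Z^d$ near the origin and rescale into $\Omega$ afterwards. The notation is independent of Section 4.

### 5.1. Exact oscillating solutions

Let $b=(1,-1,1,\dots,1)$, $\lambda=d^{-1/q}$ and $\beta=(q-1)/\lambda$. For $P$ near $\lambda b$, put $r_j(P)=b_j|P_j/P_d|^{q-1}$. If $\|P\|_q=1$, then $m\cdot P=\|m\|_p$ exactly when $m=\mu\,r(P)$ with $\mu\ge0$. Note that $r_d=1$.

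We use the linear coordinates

$$y=\tfrac12(x_1-x_2)-x_d,\qquad t=\tfrac12(x_1-x_2)+x_d,\qquad w=(x_1+x_2,\ x_3-x_d,\dots,x_{d-1}-x_d),$$

where $w\in\mathbb R^{d-2}$. Let $z=e^{i\xi}\ne1$ with $\xi$ real, and let $\nu=\cot(\xi/2)$. Given entire functions $\Phi$ and $\Psi$, with $\Phi$ real on $\mathbb R$, define

$$\psi=-\frac{w_1\Phi'(y)}{2\beta},\qquad S=-\Phi(y)-\Psi(t-i\nu y,w).\tag{5.1}$$

**Lemma 5.1.** *There are $R_0,\varepsilon_0>0$, depending only on $d$ and $p$, with the following property. Suppose $|\psi|,|S|\le\varepsilon\le\varepsilon_0$ on the polydisc of radius $R_0$ in $\mathbb C^d$. For small $h$, there are grid functions $\phi$ (real) and $S_h$ on $[-3,3]^d$ such that, at the nodes of $[-2,2]^d$,*

$$\|D\phi\|_q=1,\qquad\operatorname{div}_h\big(z^{w_1/h}e^{S_h/h}\,r(D\phi)\big)=0.\tag{5.2}$$

*At these nodes, for every multi-index $\alpha$ and $h\le h_\alpha$,*

$$|D^\alpha(\phi-\lambda b\cdot x-\psi)|+|D^\alpha(S_h-S)|\le C_\alpha\,\varepsilon(\varepsilon+h).\tag{5.3}$$

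*The constants depend only on $d,p,\alpha$. For fixed $h$, the function $\phi$ depends only on $\psi$, and $S_h$ depends continuously on $S$.*

The proof is in Appendix B. From now on we write $r=r(D\phi)$. We take $\varepsilon_0$ so small that $b_jD_j\phi\ge\lambda/2$ for all $j$.

The next lemma turns these solutions into exact minimizers.

**Lemma 5.2.** *There is a power of two $\Lambda=\Lambda(d,p)$ with the following property. Let $\mu\ge0$ be supported in $[-1,1]^d$, and let $\eta\in\{1,1/2,1/4,\dots\}$. Let $T$ be the dilation and translation taking $[-\Lambda,\Lambda]^d$ onto $[0,\eta]^d$. On the grid of step $h'=\eta h/(2\Lambda)$, put $m=(\mu r)\circ T^{-1}$, and let $\rho_0$ be a datum supported in $[\eta,1]^d$.*

*Then every optimal flux for $\rho_0+\operatorname{div}_{h'}m$ equals $m$ on $[0,\eta)^d$. If $\rho_0=0$, then $m$ is the unique optimal flux.*

*Proof.* If a potential is composed with the nearest-point projection onto a grid box, each new gradient is an old gradient with some components replaced by zero. So feasibility is preserved.

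Apply this to $\phi$ and the box $[-2,2]^d$. The gradient is unchanged on the *core* $[-2,2)^d$. Elsewhere it loses at least one component, so its norm is at most $1-c$. Multiply by a $C/\Lambda$-Lipschitz cutoff equal to one on $[-3,3]^d$ and supported in $[1-\Lambda,\Lambda-1]^d$. For large $\Lambda$, the gradient still has norm less than one off the core. After rescaling, we have a feasible potential $\phi_1$ whose gradient is supported in $[0,\eta)^d$.

Let $(m_0,\phi_0)$ be optimal for $\rho_0$. Composing $\phi_0$ with the projection onto $[\eta,1]^d$ preserves optimality. So we may assume $D\phi_0=0$ on $[0,\eta)^d$. By (2.3), $m_0=0$ there. The pair $(m_0+m,\phi_0+\phi_1)$ is then feasible and satisfies (2.3), so it is optimal.

Any other optimal flux satisfies (2.3) with the same potential. On $[0,\eta)^d$ it is therefore of the form $\mu'r$, with $\mu'$ supported in the core. If $\rho_0=0$, it also vanishes outside $[0,\eta)^d$. In the original coordinates, $\operatorname{div}_h((\mu'-\mu)r)=0$. If $\mu'\ne\mu$, choose a node $x$ where they differ and $x_d$ is maximal. The divergence at $x+he_d$ is then $-(\mu'-\mu)(x)/h\ne0$, a contradiction. $\square$

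**Lemma 5.3.** *A real grid function $g$ supported in $[-3/2,3/2]^d$ is the restriction of some $G\in C_c^\infty((-2,2)^d)$ such that, for all $k$,*

$$\|G\|_{C^k}\le C_k\max_{|\alpha|\le k+d+1}\|D^\alpha g\|_{L^\infty}.$$

*Proof.* Take the trigonometric interpolant of the $4$-periodic extension of $g$. Since $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, its coefficient at frequency $j$ is at most $C(1+|j|)^{-k-d-1}$ times the stated maximum. Take the real part and multiply by a fixed cutoff. $\square$

Fix a smooth $0\le\chi\le1$ supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. By (5.3),

$$|D^\alpha\operatorname{div}_h(2\chi r)|\le C_\alpha\quad\text{for small }h.\tag{5.4}$$

Both constructions add oscillations to the background flux $2\chi r$.

### 5.2. Exponential instability

*Proof of Theorem 3.2.*

**Step 1: One packet.** Take $z=i$, so that $\nu=1$. Write $Y=(y,t,w)=Ax$. For a small fixed $\varepsilon$ and $a=(a_y,a_t,a_w)$ in the closed unit ball, choose

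$$\Phi(y)=2\varepsilon y^2,\qquad\Psi(\zeta,w)=\varepsilon\big(\zeta^2+w\cdot w-2(a_t+ia_y)\zeta-2a_w\cdot w\big).$$

Then $\operatorname{Re}S=-\varepsilon|Y-a|^2+\varepsilon|a|^2$. Lemma 5.1 applies, and the potential $\phi$ does not depend on $a$. The first and second differences of $E_a=\operatorname{Re}(S_h-S)$ are $O(\varepsilon(\varepsilon+h))$.

Let $x^*$ be a node with $|x^*|\le1/4$ and $|Ax^*|\le1/2$. The map

$$a\mapsto Ax^*-(2\varepsilon)^{-1}A^{-\top}DE_a(x^*)$$

is continuous and preserves the unit ball when $\varepsilon$ and $h$ are small. Take a fixed point, which exists by Brouwer's theorem. The linear terms at $x^*$ then cancel, and the discrete Taylor formula gives

$$\operatorname{Re}\big(S_h(x)-S_h(x^*)\big)=-\varepsilon|A(x-x^*)|^2+O\big(\varepsilon(\varepsilon+h)|x-x^*|^2\big).$$

Let $v$ be the multiple of $i^{w_1/h}e^{S_h/h}$ with $v(x^*)=1$. On $[-2,2]^d$,

$$\operatorname{div}_h(vr)=0,\qquad e^{-C|x-x^*|^2/h}\le|v(x)|\le e^{-c|x-x^*|^2/h}.\tag{5.5}$$

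Moreover, $v(x+he_1)/v(x)=i+O(\varepsilon)$. Hence $|\operatorname{Re}v(x)|+|\operatorname{Re}v(x+he_1)|\ge|v(x)|/2$, and

$$\|\operatorname{Re}v\|_{L^1(B(x^*,\sqrt h))}\ge c_1h^{d/2}.$$

**Step 2: Many packets.** Choose $N\asymp h^{-d/2}$ such centers at mutual distances at least $L\sqrt h$, with packets $v_1,\dots,v_N$. For a large fixed $L$, (5.5) gives $\sum_k|v_k|\le2$. It also shows that, on the ball of radius $\sqrt h$ about one center, the other packets have total $L^1$ norm at most $c_1h^{d/2}/2$. For $\theta\in\{\pm1\}^N$, set

$$\mu_\theta=\chi\Big(2+\sum_k\theta_k\operatorname{Re}v_k\Big)\ge0.$$

If $\theta$ and $\theta'$ differ in at least $N/4$ places, then $\|\mu_\theta r-\mu_{\theta'}r\|_{L^1}\ge c$. The Gilbert–Varshamov bound provides $e^{cN}$ sign vectors that pairwise differ in this way.

The divergence of $\chi v_kr$ vanishes wherever $\chi$ is constant on the stencil. At all other nodes, it is at most $e^{-c/h}$ by (5.5). After decreasing $c$,

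$$|\operatorname{div}_h(\mu_\theta r)-\operatorname{div}_h(2\chi r)|\le e^{-c/h}.$$

By (5.4) and Lemma 5.3, these divergences are samples of a family that is bounded in $C^\infty$. Lemma 5.2, with $\eta=1$ and $\rho_0=0$, completes the proof. $\square$

### 5.3. Concentration for fixed smooth data

We now superpose $M-1$ frequencies. This moves a fixed fraction of the flux onto every $M$-th grid plane.

**Lemma 5.4.** *Fix integers $M\ge2$ and $k\ge0$. For all small $h$, there are a potential $\phi$ as in Lemma 5.1 and $\mu\ge0$ supported in $[-1,1]^d$ such that*

$$\max_{|\alpha|\le k}|D^\alpha\operatorname{div}_h(\mu r)|\le C_k,\qquad\|\mu\|_{L^s}\ge cM^{1-1/s}\quad(s>1).$$

*The constants $C_k$ and $c$ do not depend on $M$.*

*Proof.* Fix $a>0$ such that $\max(|y|,|t|,\|w\|_\infty)\le2a$ implies $\|x\|_\infty\le1/3$. Let $n$ be the least even integer with $2^n\ge\log^2(1/h)$. Put $y_j=j\pi/n^2$, and for $|y_j|\le a$ define the slabs

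$$\Sigma_j=\Big\{-\frac{\pi}{2n^2}\le y-y_j<\frac{\pi}{2n^2}\Big\}.$$

For $1\le l<M$, take $z_l=e^{2\pi il/M}$ and $\nu_l=\cot(\pi l/M)$. In (5.1), choose

$$\Phi(y)=h\,(2\sin n^2y)^n,\qquad\Psi_{lj}(\zeta,w)=h\Big[\Big(\frac{\zeta+i\nu_ly_j}{a}\Big)^n+\sum_\iota\Big(\frac{w_\iota}a\Big)^n\Big].$$

Since $n=O(\log\log(1/h))$, Lemma 5.1 applies with $\varepsilon=he^{Cn^3}\le h^{3/4}$. It gives one potential $\phi$, and functions $S_h^{lj}$ with $(S_h^{lj}-S^{lj})/h=O(h^{1/2})$. Define

$$V=\exp\Big(-(2\sin n^2y)^n-(t/a)^n-\sum_\iota(w_\iota/a)^n\Big)\in(0,1].$$

Within $O(h)$ of $\Sigma_j$, the number $u=(t-i\nu_l(y-y_j))/a$ has imaginary part $O(M/n^2)$. If $|t|\le a/2$, both $u^n$ and $(t/a)^n$ are $o(1)$. Otherwise $u^n=(t/a)^n(1+O(M/n))$. In both cases, uniformly at these nodes of $[-2,2]^d$,

$$e^{S_h^{lj}/h}=V+o(1),\qquad|e^{S_h^{lj}/h}|\le2V^{1/2}.\tag{5.6}$$

Set

$$v_l=z_l^{w_1/h}\sum_j1_{\Sigma_j}e^{S_h^{lj}/h},\qquad\mu=\chi\Big(2+\operatorname{Re}\sum_{l=1}^{M-1}v_l\Big).$$

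By (5.2), $\operatorname{div}_h(\chi v_lr)$ can be nonzero in only two situations. In the first, the stencil meets a wall of a slab, where $|\sin n^2y|=1$. In the second, it lies in a slab and $\chi$ is not constant on it, which forces $\max(|t|,\|w\|_\infty)\ge2a$. In both situations $V\le\exp(-2^{n-1})$. So this divergence is smaller than every power of $h$, and (5.4) gives the first bound.

The sum $\sum_lz_l^{w_1/h}$ equals $M-1$ if $M$ divides $w_1/h$, and $-1$ otherwise. By (5.6), $\mu\ge0$. Also, $\mu\ge M/2$ at the nodes where $M$ divides $w_1/h$ and

$$\max(|y|,|t|,\|w\|_\infty)\le a/2,\qquad|\sin n^2y|\le1/4.$$

This region has volume at least $c$, and consists of layers of thickness of order $n^{-2}\gg Mh$. The cells of those nodes therefore have total volume at least $c/M$. This gives the second bound. $\square$

*Proof of Theorem 3.3.* For $s>1$ and $N\in\mathbb N$, let $F_{s,N}$ be the set of $\rho\in X$ that have, on every grid, an optimal flux of $L^s$ norm at most $N$. It is closed, by compactness on each grid and continuity of $W_h$. We show that it has empty interior.

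Suppose it contains $\rho_0+\{g\in X:\|g\|_{C^k}<\delta\}$. Elements of $X$ vanish to infinite order on $\partial\Omega$, so those supported in the open cube are dense. We may thus assume that $\rho_0$ is supported in $[\eta,1-\eta]^d$, with $\eta\le1/2$ a power of two.

Apply Lemma 5.4 with differences up to order $k+d+1$, and rescale $\mu r$ to a flux $m$ in $[0,\eta]^d$ as in Lemma 5.2. By Lemma 5.3, the divergence of $m$ is the sample of some $G\in C_c^\infty((0,\eta)^d)$ whose $C^k$ norm is bounded independently of $M$. Choose $\gamma>0$, independent of $M$, such that

$$g(x)=\gamma\big(G(x)-G(\mathbf 1-x)\big)$$

satisfies $\|g\|_{C^k}<\delta$. The samples of $\rho_0-\gamma G(\mathbf 1-\cdot)$ have zero sum and are supported in $[\eta,1]^d$. By Lemma 5.2, every optimal flux for $\rho_0+g$ on this grid equals $\gamma m$ on $[0,\eta)^d$. Its $L^s$ norm is at least $c(\eta)\gamma M^{1-1/s}$. This exceeds $N$ for large $M$, a contradiction.

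Baire's theorem, applied to the sets $F_{1+1/j,N}$ with $j,N\in\mathbb N$, and Hölder's inequality complete the proof. $\square$

## 6. Analysis of computational costs

Algorithms 1 and 2 of [17] are Chambolle–Pock iterations for two saddle point forms of (2.2). Algorithms 1M and 2M run them once on each dyadic level, from coarse to fine. We use the step sizes, interpolation and zero initialization of [17]. Coarse data are obtained by sampling the fine datum and subtracting the mean.

**Corollary 6.1.** *Each of these four algorithms has the following properties.*

1. *Let $d=p=2$, with data as in Theorem 3.1. There is a constant $a$ such that the output flux converges to $m^*$ in $L^1$ whenever at least $h^{-a}$ iterations are made on the finest level.*
2. *Let $d\ge3$ and $1<p<\infty$. There is $c>0$ such that, for each small $h$, one of the data in Theorem 3.2 has the following property. No run with at most $e^{c/h}$ iterations in total returns a flux within $L^1$ distance $c$ of its optimal flux.*

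The second statement holds for every stopping rule, including rules that depend on the data.

*Proof.* On each level, the iteration is a proximal point method [12]. With the given step sizes, its metric is uniformly equivalent to a scalar multiple of the $L^2$ metric. Passing to the next level therefore costs a constant factor in the estimates, and there are $O(\log(1/h))$ levels.

For the first claim, each level has a saddle point of norm at most $h^{-C}$, and the distance to it does not increase. So all iterates have norm at most $h^{-C}$. The standard residual bound for the proximal point method shows that the $k$-th iterate is an exact saddle point after a linear perturbation of the Lagrangian of norm $h^{-C}k^{-1/2}$. Its flux thus satisfies the inequalities in (3.1) with $\delta_h=h^{-C'}k^{-1/2}$. Apply Theorem 3.1.

For the second claim, call the list of iteration counts on the levels a *schedule*. Each step is nonexpansive, and the datum enters it through an additive linear term of norm at most $h^{-C}$. For a fixed schedule with at most $e^{c/h}$ steps, the output is therefore $h^{-C}e^{c/h}$-Lipschitz in the datum. If $c$ is small, one schedule can succeed for at most one of the data in Theorem 3.2. There are at most $\exp(Ch^{-1}\log(1/h))$ schedules. Since $d/2>1$, this is less than the number of data. $\square$

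## 7. Conclusion

For the Euclidean cost and Lipschitz data, the optimal flux of the forward-difference scheme converges strongly in the plane. For $d\ge3$ and $1<p<\infty$, it can oscillate and concentrate even when the data are smooth. The instability does not affect the value $W_h$, which is Lipschitz in the data.

Several questions remain open. In the plane we have proved neither a rate nor a uniform $L^2$ bound, so the assumptions of [17] are not settled there in their stated form. For $d\ge3$, our examples of $L^1$ nonconvergence use data that depend on $h$; for fixed data, we have excluded convergence only in $L^s$ with $s>1$.

## Appendix A. The proof of Lemma 4.5

Fix levels $a<b$ and a nonnegative $\zeta\in C_c^\infty(a,b)$. Let $\Gamma$ be a compact subset of the open square that is a union of ray segments running from level $a$ to level $b$. Put $r=\operatorname{dist}(\cdot,\Gamma)$.

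Let $x\in\mathcal T$, with $\phi(x)\in\operatorname{supp}\zeta$ and $r(x)>0$ small. A nearest point $y\in\Gamma$ stays a fixed distance from the ends of its segment, so $x-y\perp n(y)$. Compare $\phi$ with the two cones whose vertices are these ends. For $z$ near $y$, this gives

$$|\phi(z)-\phi(y)-n(y)\cdot(z-y)|\le C\operatorname{dist}\big(z,\,y+\mathbb Rn(y)\big)^2.$$

Apply this at $x$ and at a point of the ray through $x$ at distance $t=c\ell(x)$ from $x$. Subtracting,

$$t\,|n(x)-n(y)|^2\le Cr(x)^2+Ct^2|n(x)-n(y)|^2.$$

For small $c$, the last term can be absorbed. Hence $|n\cdot\nabla r|\le|n(x)-n(y)|\le Cr/\sqrt\ell$ at almost every such $x$.

Test $\operatorname{div}(Un)\le g$ with the Lipschitz function $\zeta(\phi)(1-r/\varepsilon)^+$. The term containing $\nabla r$ is at most $C\int_{\mathcal T\cap\{0<r<\varepsilon\}}|U|/\sqrt\ell$, which tends to zero with $\varepsilon$. Therefore

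$$\int_\Gamma\big(U\zeta'(\phi)+g\zeta(\phi)\big)\,dx\ge0.$$

Parametrize the interior rays that cross both levels by their point on the level $(a+b)/2$. Their direction depends continuously on this point, since a limit of such segments is again a unit-slope segment and rays do not cross. So every compact set of parameters gives an admissible $\Gamma$. By (R2) and inner regularity, $\int(U\zeta'+g\zeta)J\,dt\ge0$ on almost every such ray. Take rational $a,b$ and countable dense families of $\zeta$ to conclude. $\square$

## Appendix B. The proof of Lemma 5.1

**Step 1: Marching with analytic data.** For a power series $u$ in $x'=(x_1,\dots,x_{d-1})$, let $\|u\|_R=\sum_\alpha|u_\alpha|R^{|\alpha|}$. For vectors, add the norms of the components. These are Banach algebra norms. So a function holomorphic near zero acts as a Lipschitz map on a small ball, with radius and constant independent of $R$. The function $R\mapsto\|u\|_R$ is increasing and convex, and

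$$\|u(\cdot\pm he_j)-u\|_R\le\|u\|_{R+h}-\|u\|_R.\tag{B.1}$$

Let $\nabla_h$ denote the vector of forward differences in $x'$, or the vector of backward differences. Let $F$ be holomorphic near zero with $F(0)=0$. Consider at most $8/h$ steps of

$$u^{n+1}=u^n+hF(\nabla_hu^n,a^n).\tag{B.2}$$

Apply $\nabla_h$, and use (B.1) and convexity. While the arguments of $F$ remain small, there is $L\ge1$ such that

$$\begin{aligned}\|\nabla_hu^{n+1}\|_R&\le\|\nabla_hu^n\|_R+L\big(\|\nabla_hu^n\|_{R+h}-\|\nabla_hu^n\|_R\big)+Lh\|a^n\|_{R+1}\\&\le\|\nabla_hu^n\|_{R+Lh}+Lh\|a^n\|_{R+1}.\end{aligned}$$

Suppose $u^0$ and the $a^n$ are $O(\varepsilon)$ at radius $R+8L+2$, with $\varepsilon$ small. By induction, the solution exists, and $u^n$ and $\nabla_hu^n$ are $O(\varepsilon)$ at radius $R$. In the same way, a linear recursion $e^{n+1}=e^n+h\,c\cdot\nabla_he^n+hg^n$ satisfies

$$\|e^{n+1}\|_R\le\|e^n\|_{R+Lh}+h\|g^n\|_R.\tag{B.3}$$

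We regard $n$ as the grid index in the direction $\pm x_d$. For small $h$, any fixed number of differences in $x'$ costs an arbitrarily small loss of radius. Suppose all difference quotients of $a$ are $O(\varepsilon)$. Then (B.2), the discrete Leibniz rule and induction on the order in $x_d$ give the same for $u$. Consequently, all difference quotients of the nonlinear remainder

$$F(\nabla_hu,a)-F'(0)(\nabla_hu,a)$$

are $O(\varepsilon^2)$.

Now let $\tilde u$ have the same initial value as $u$. Suppose it solves the linearized recursion with a forcing term whose difference quotients of all orders are $O(\varepsilon(\varepsilon+h))$. By (B.3), $u-\tilde u=O(\varepsilon(\varepsilon+h))$ after a further fixed loss of radius. The linear recursion for $u-\tilde u$ then gives this bound for all its difference quotients.

**Step 2: The potential.** Write $\phi=\lambda b\cdot x+u$. The equation $\|D\phi\|_q=1$ holds if

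$$D_du=\Big(1-\sum_{j<d}(\lambda+b_jD_ju)^q\Big)^{1/q}-\lambda.$$

This has the form (B.2). We solve it from $x_d=-4$ to $x_d=4$, starting from $\psi$. The solution is real at real points. The linearization is a consistent scheme for $b\cdot\nabla u=2\partial_tu=0$, and $\psi$ solves this equation. Step 1 gives (5.3) for $\phi$. It holds in the analytic norms at any prescribed radius, provided $R_0$ is large.

**Step 3: The flux.** Put $z_1=z_2=z$ and $z_j=1$ for $j\ge3$. Since $r_d=1$, the second equation in (5.2) holds if

$$S_h(x-he_d)=S_h(x)+h\log\Big(1+\sum_{j<d}\big[r_j(x)-z_j^{-1}r_j(x-he_j)\,e^{-D_j^-S_h(x)}\big]\Big).$$

This has the form (B.2), where $a$ consists of the functions $r_j-b_j$ and their shifts. We have $F(0)=0$ because $b_1+b_2=0$, and the bounds on $F$ are uniform in $z$. We solve from $x_d=3$ down to $x_d=-3$, starting from $S$. The solution depends continuously on $S$.

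By Step 2, $r_1+r_2=\beta(\partial_1+\partial_2)\psi+O(\varepsilon(\varepsilon+h))$, and the same holds for difference quotients. So the linearized recursion is consistent, to the order required in Step 1, with

$$z^{-1}(\partial_1-\partial_2)S+\sum_{j\ge3}\partial_jS+\beta(1-z^{-1})(\partial_1+\partial_2)\psi=0.$$

In our coordinates,

$$\partial_1-\partial_2=\partial_y+\partial_t,\qquad\sum_{j\ge3}\partial_j=\partial_t-\partial_y,\qquad\partial_1+\partial_2=2\partial_{w_1}.$$

Since $(z+1)/(z-1)=-i\nu$, the equation becomes

$$\partial_yS+i\nu\,\partial_tS=2\beta\,\partial_{w_1}\psi.$$

The pair (5.1) satisfies it. Step 1 therefore gives (5.3) for $S_h$. $\square$
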